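# Finding a Compatible Team by Group Testing: Tight Trade-offs between Rounds and Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When teams fail because of $K$ individual idlers, one round of $O(K)$ group tasks finds a constant fraction of the good workers. We ask what happens when teams fail because of $K$ unknown *conflicts*, which are sets of participants who cannot all work together. The requester sees noiseless pass/fail grades and wants $\alpha N$ of the $N$ participants who form a team with no conflict. For fixed $\alpha\in(0,1)$, $K\to\infty$, $N/K\to\infty$ and conflicts of arbitrary sizes, we prove that the optimal number of tasks in $t$ rounds is
$$K^{(1+o(1))\,(\log_{1/\alpha}K)^{1/t}},$$
uniformly in $t$. A polynomial budget therefore needs $\Theta(\log\log K)$ rounds. We also prove that a near-linear budget needs $\Theta(\sqrt{\log K})$ rounds. For conflicts of bounded size and a fixed number of rounds, we determine the optimal number of tasks within a factor $O(\log K)$. The upper bounds are attained without learning the conflicts, which can take exponentially many tasks.

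## Introduction

In collaborative crowdsourcing a requester can usually grade what a team produces, but cannot see what each member did. Ojha and Talukdar (2016) modeled this as group testing, where a team fails if it contains an idler. Their main observation was that the requester seldom needs to classify everybody. A large subset of reliable workers is enough, and it is much cheaper to find. Their algorithm Red-CoCo fixes all teams in advance and accepts everyone who appears in a successful team.

This approach assumes that reliability belongs to individuals. A participant may instead work well in most teams and stop working in certain company. Ojha and Talukdar name such dependencies as a limitation of their model, and expect that adaptive testing would be needed to handle them. Adaptivity is expensive in crowdsourcing, because each round must wait for whole teams to finish their work.

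In this paper we confirm their expectation and determine how much adaptivity is needed. We replace the $K$ idlers by $K$ conflicts, which may overlap arbitrarily, and ask for a team of $L$ participants that contains none of them. The difficulty is that small conflicts hide large ones. A team sparse enough to avoid the small conflicts rarely contains a large one, so the large ones stay unseen until the small ones are removed.

Our contributions, all for noiseless grades, are:

- An algorithm, Sieve-CoCo, that extends Red-CoCo to conflicts, and a lower bound of the same form for all randomized schemes (Theorems 1 and 2).
- The exact exponent of the optimal number of tasks for every number of rounds, when $L$ is a constant fraction of $N$ and $N/K\to\infty$. In this regime, $\Theta(\sqrt{\log K})$ rounds are necessary and sufficient for a near-linear budget (Theorem 3).
- For conflicts of bounded size, a formula that is tight within $O(\log K)$. It also covers much smaller teams, provided that conflicts of the largest size still matter (Theorem 4).
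- A contrast with keeping nearly everyone. For $K=N^\theta$ and $L=N-N^\beta$ with $\theta<\beta<1$, large polynomial budgets need $\Theta(\log N)$ rounds (Theorem 5).

We first review earlier work and formalize the problem. We then present the algorithm and the lower bound, derive the trade-offs, and discuss their limitations. All proofs are in the Appendix.

## Related Work

**Finding Subsets of Workers.** Sharma and Murthy (2013; 2015) studied how to find a given number of non-defective items, and Ojha and Talukdar (2016) brought the question to crowdsourcing. McMorrow and Scarlett (2025) give optimal rates for related one-sided criteria. In our terms, these works treat conflicts of size one.

**Learning Hidden Hypergraphs.** Tests that react to sets of items go back to Torney (1999). The usual goal is to learn all the sets, adaptively (Angluin and Chen 2006; 2008) or in one round (Abasi, Bshouty, and Mazzawi 2018). For disjoint sets, Balkanski, Hanguir, and Wang (2022) learn in order of increasing size, using $O(N\log^5N)$ tests in $O(\log^3N)$ rounds. They also show that learning with polynomially many tests needs $\Omega(\log\log N)$ rounds. Lower bounds for learning do not apply to our weaker goal.

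**Parallel Search with an Independence Oracle** is the closest line of work. Karp, Upfal, and Wigderson (1988) find a maximal independent set of any independence system in $O(\sqrt N)$ rounds of polynomially many queries. For graphic matroids, Khanna, Putterman, and Song (2025) show that $\Theta(\log N)$ such rounds are necessary and sufficient.

Two ideas come from these papers and from Balkanski et al.: raising the size of the smallest dependent set round by round, and building hard instances in layers. The $\Omega(\log N)$ bound in our Theorem 5 is of the same kind as that of Khanna et al. Our algorithm differs in needing neither disjointness nor matroid structure. Our lower bound tracks partial knowledge of each layer, which yields exact exponents and reaches near-linear budgets. We know of no earlier result of either kind for this problem.

**Correlation Inequalities** are a familiar tool in group testing lower bounds (Mézard and Toninelli 2011). We combine one with Shearer's projection inequality.

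## Problem Formulation

**Motivating Problem:** An editor wants to staff a large writing project and can first commission short trial articles from teams of her choice. Some participants never contribute. Some pairs undo each other's edits. Some larger groups stall whenever all their members are present. She grades each article but cannot see why it failed. She has two decisions to make:

- How should the trial teams be formed, given time for only $t$ rounds?
- Whom should she keep, so that the final team works?

**Notations:** The participants are $[N]=\{1,\dots,N\}$. The unknown family $\mathcal H$ consists of at most $K$ nonempty subsets of $[N]$, called *conflicts*, each of size at most $r$. Sizes are *unrestricted* when $r=N$. A team is *compatible* if it contains no conflict. A *task* grades one team, which *passes* if it is compatible and *fails* otherwise.

A $t$-round scheme knows $N,K,L$ and $r$. It chooses the teams of each round using the grades of earlier rounds, and finally outputs $L$ participants. The output need not have been graded. Let $M_t$ be the least total number of tasks with which some randomized $t$-round scheme outputs a compatible team with probability at least $2/3$, for every $\mathcal H$. We write $\alpha=L/N$, and $\log$ is the natural logarithm.

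**Noisy Variants:** Suppose each conflict in a team is independently overlooked with probability $u$, and a pass is recorded as a failure with probability $q$. For known constants $u,q<1$, a compatible team passes with probability $1-q$, and any other team with probability at most $u(1-q)$. Repeating each of $M$ tasks $O(\log M)$ times within its round recovers all the noiseless grades with probability $0.95$. Our upper bounds thus hold under noise at this extra cost. Our lower bounds are proved for noiseless grades, and hence also for $u=0$.

## Identifying All Conflicts

One could try to learn $\mathcal H$ and then dismiss one member of each conflict. This is too expensive even with unlimited rounds, as an example of Angluin and Chen (2008) shows. Take $K-1$ disjoint pairs as conflicts, and add one conflict consisting of an unknown member of each pair. A team that avoids the pairs contains at most one of the $2^{K-1}$ candidates for the last conflict. Learning therefore takes $\Omega(2^K)$ tasks.

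A compatible team is easy to find sequentially. Order the participants, locate the shortest failing prefix by binary search, dismiss its last member, and repeat. Each dismissal destroys a conflict, so $O(K\log N)$ tasks suffice. However, each task waits for the previous one.

## Identifying a Compatible Sub-Set of Participants

### Sieving in Few Rounds

**Sieve-CoCo** keeps a largest set of participants in which every $s$ or fewer members have been seen together in a passing team. For $s=1$ this is the acceptance rule of Red-CoCo. The rule removes every conflict of size at most $s$, whether or not the grades identify it. Denser teams can then pass, which makes a larger $s$ affordable in the next round.

**Steps involved in Sieve-CoCo:** The parameters are a pool fraction $\lambda\in(\alpha,1)$, with $\lambda N$ an integer, and sizes $0=s_0<s_1<\dots<s_t\le N$. For round $j$, set
$$a_j=s_{j-1}+1,\qquad K_j=\max\{1,\,40j^2K\lambda^{a_j}\},\qquad p_j=(2K_j)^{-1/a_j},\qquad m_j=\lceil 6s_j\,p_j^{-s_j}\log N\rceil .$$

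> **Algorithm 1** Sieve-CoCo
>
> 1. Let the pool $P$ be a uniformly random set of $\lambda N$ participants.
> 2. For $j=1,\dots,t$:
>    - Grade $m_j$ independent teams, each including every member of $P$ independently with probability $p_j$.
>    - Let $\mathcal U$ be the family of nonempty subsets of $P$, of size at most $s_j$, that lie in no passing team of this round.
>    - Remove from $P$ a smallest set that meets every member of $\mathcal U$.
> 3. Return any $L$ members of $P$.

**Theorem 1.** *Suppose that $N\ge20$, that $(\lambda-\alpha)N\ge 20K\lambda/(1-\lambda)^2$, and that either $s_t\ge r$ or $K\lambda^{s_t+1}\le1/20$. Then Sieve-CoCo returns a compatible team of size $L$ with probability at least $4/5$, using at most*
$$7\log N\sum_{j=1}^t s_j\,(2K_j)^{s_j/a_j}$$
*tasks.*

The main point of the proof is that the sieve dismisses few people, however the conflicts overlap.

### Limits of All Schemes

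The leading term in the cost of a round is
$$g(a,s)=(K\alpha^a)^{s/a}.$$
It is the price of clearing conflicts of size $s$ while conflicts of size $a$ are still present. The next theorem shows that every scheme pays a price of this form.

**Theorem 2.** *Let $1=\sigma_0\le\sigma_1\le\dots\le\sigma_t\le r$ be integers taking $d$ distinct values. Put $k=K/(20d)$ and $\rho_j=\sigma_j/\sigma_{j-1}$. If $k\alpha^{\sigma_t}\ge2$, then*
$$M_t\ \ge\ \frac1{20}\min_{1\le j\le t}\frac{\alpha^{\sigma_j}}{W_j}\left(\frac{ek}{\rho_j}\right)^{\rho_j},\qquad W_j=\binom{\sigma_t}{\sigma_j}.$$
*If each $\sigma_{j-1}$ divides $\sigma_j$, the bound also holds with $W_j=\sigma_t/\sigma_j$.*

A scheme may clear a small part of the crowd early and then form dense teams inside it. We therefore cannot assume that it uncovers one conflict size at a time. The proof counts the sets that appear in a passing team before their subsets of the previous size have been cleared. Each task produces few such sets, and a successful scheme needs many.

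## Trade-offs between Rounds and Tasks

We use the two theorems to answer three questions:

- *Q1*: How many tasks are needed in $t$ rounds when conflict sizes are unrestricted?
- *Q2*: How much does a bound on conflict size help?
- *Q3*: What changes if the requester wants to keep nearly everyone?

**Q1 Conflicts of any size:**

**Theorem 3.** *Let sizes be unrestricted. Suppose $K\to\infty$, $N/K\to\infty$, and $\alpha$ tends to a constant in $(0,1)$. Put $R=\log K/\log(1/\alpha)$.*

*(a) Uniformly over all $t\ge1$,*
$$M_t=K^{(1+o(1))R^{1/t}}.$$
*In particular, for fixed $c>1$, the least number of rounds with a budget of $K^c$ tasks is $(1+o(1))\log\log K/\log c$.*

*(b) There are constants $c_1,C_1>0$, depending only on the limit of $\alpha$, such that for large $K$,*
$$M_t\le C_1K\log K\quad\text{if } t\ge C_1\sqrt{\log K},\qquad\qquad M_t\ge Ke^{c_1\sqrt{\log K}}\quad\text{if } t\le c_1\sqrt{\log K}.$$

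No fixed number of rounds permits a polynomial budget. Yet $O(\sqrt{\log K})$ rounds bring the cost within a logarithmic factor of the cost for individual idlers.

**Q2 Conflicts of bounded size:** Define
$$\Phi=\max_{1=\sigma_0\le\sigma_1\le\dots\le\sigma_t\le r}\ \min_{1\le j\le t}\ g(\sigma_{j-1},\sigma_j),$$
where the $\sigma_j$ are integers.

**Theorem 4.** *Fix $r$, $t$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, whenever $\alpha\le1-\varepsilon$, $N\ge CK$ and $K\alpha^r\ge C$,*
$$\Phi/C\ \le\ M_t\ \le\ C\,\Phi\log K .$$
*The upper bound is attained in polynomial time.*

For constant $\alpha$, $\Phi$ has order $K^{c(r,t)}$, where $c(r,t)$ is the largest possible value of $\min_j\sigma_j/\sigma_{j-1}$. The exponent equals one exactly when $t\ge r$. Table 1 lists some values.

| | $r=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| $t=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
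| $t=2$ | 1 | 3/2 | 2 | 2 | 2 | 7/3 | 8/3 |
| $t=3$ | 1 | 1 | 4/3 | 3/2 | 3/2 | 7/4 | 2 |
| $t=4$ | 1 | 1 | 1 | 5/4 | 4/3 | 7/5 | 3/2 |

Table 1: The optimal exponent $c(r,t)$.

**Q3 Keeping nearly everyone:**

**Theorem 5.** *Fix $0<\theta<\beta<1$ and $c\ge6$. Let $K=\lceil N^\theta\rceil$ and $L=N-\lceil N^\beta\rceil$, with sizes unrestricted. With a budget of $N^c$ tasks, $\Theta(\log N)$ rounds are necessary and sufficient.*

With the same $K$ and budget, keeping 99% of the crowd takes only $\Theta(\log\log N)$ rounds by Theorem 3. For individual idlers, settling for a subset saves a logarithmic factor in tasks. With conflicts, it reduces the number of rounds exponentially.

## Discussion on Relevance and Limitations

**Wider Relevance:** The theorems apply to any independence system with at most $K$ minimal dependent sets. One example is choosing a large set of software options that can be enabled together, when failures come from combinations of options.

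**Computation:** For unrestricted sizes, the decoding in Theorems 3 and 5 is not polynomial-time. A simpler decoder, based on column scores as in Ojha and Talukdar's Red-CoBa, still achieves the optimal order of rounds for polynomial budgets.

**Proposition 6.** *In the setting of Theorem 3, suppose also that $N/(K\log K)\to\infty$. Then $K^{O(1)}$ tasks in $O(\log\log K)$ rounds suffice, with polynomial running time.*

**Limitations of this model:** Conflicts stay fixed across tasks, and adding members never rescues a failing team. The parameter $K$ counts conflicts, so a participant who clashes with many others contributes many of them. The scheme does not assign blame, and it may dismiss people who belong to no conflict. We have not determined the constant in the $\sqrt{\log K}$ bound, or when the factor $\log K$ in Theorem 4 is needed. The extreme case $L=N-K$ is also left open.

## Conclusion

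We studied how to select a large team from pass/fail grades when failures arise from dependencies among participants. For a constant fraction of a crowd with $K=o(N)$ conflicts, adaptivity is indispensable for a polynomial budget, but little of it is needed. Polynomial budgets take $\Theta(\log\log K)$ rounds and near-linear budgets take $\Theta(\sqrt{\log K})$ rounds. A natural next step is to allow helpful dependencies, where a participant works only if a friend is present.

## Appendix

Besides the inequalities of Markov and Hoeffding, we use two standard facts.

*Harris's inequality* (Harris 1960). Under a product measure on $\{0,1\}^n$, an increasing event $A$ and a decreasing event $B$ satisfy $\mathbb P(A\cap B)\le\mathbb P(A)\mathbb P(B)$.

*Shearer's inequality* (Chung et al. 1986). Let $1\le a\le b$ and $\mathcal F\subseteq[N]^b$. If every projection of $\mathcal F$ onto $a$ coordinates has at most $U$ elements, then $|\mathcal F|\le U^{b/a}$.

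### Proof of Theorem 1

Let $Z(a)$ be the number of conflicts of size at least $a$ inside the initial pool. A given set of size $h$ lies in that pool with probability at most $\lambda^h$, so $\mathbb E Z(a)\le K\lambda^a$. Each of the following three statements fails with probability at most $1/20$.

1. $Z(a_j)\le K_j$ for all $j$. This follows from Markov's inequality and $\sum_j 1/(40j^2)<1/20$.
2. $\sum_j a_jZ(a_j)\le(\lambda-\alpha)N$. The $a_j$ are distinct, so the left side has mean at most $K\sum_{a\ge1}a\lambda^a=K\lambda/(1-\lambda)^2$.
3. $Z(s_t+1)=0$. This follows from the assumption on $s_t$.

Fix an initial pool satisfying all three.

A conflict never lies in a passing team. So in round $j$, every conflict inside $P$ of size at most $s_j$ belongs to $\mathcal U$ and loses a member. By statement 3, the final pool is compatible. It remains to bound the number of dismissals.

At the start of round $j$, every conflict inside $P$ has size at least $a_j$, and there are at most $Z(a_j)$ of them. For the analysis, choose a *core* of exactly $a_j$ members from each. Let $D^*$ be the union of the cores, so that $|D^*|\le a_jZ(a_j)$.

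Consider a nonempty $T\subseteq P\setminus D^*$ with $|T|\le s_j$. A random team contains $T$ with probability at least $p_j^{s_j}$. Independently of this, it contains no core with probability at least $1-K_jp_j^{a_j}=1/2$, and in that case it passes. There are at most $N^{s_j}$ such sets $T$. The probability that any of them belongs to $\mathcal U$ is thus at most
$$N^{s_j}\exp(-m_jp_j^{s_j}/2)\le N^{-2}.\tag{1}$$
Outside this event, $D^*$ meets every member of $\mathcal U$, so the round dismisses at most $a_jZ(a_j)$ participants.

Over all rounds, (1) contributes a failure probability of at most $t/N^2\le1/20$. By statement 2, at least $\alpha N$ participants then remain. The total failure probability is at most $4/20$. The bound on tasks follows from the definition of $m_j$. □

### Proof of Theorem 2

**The random instance.** For each distinct value $\sigma$ among $\sigma_0,\dots,\sigma_t$, make each tuple in $[N]^\sigma$ *present* with probability $1-\exp(-k/N^\sigma)$, all independently. The set of entries of each present tuple is a conflict. The expected number of present tuples is at most $dk=K/20$. With probability at least $19/20$ there are therefore at most $K$ conflicts.

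Let $B$ be the minimum in the statement, and suppose a valid scheme uses $M\le B/20$ tasks. On instances with more than $K$ conflicts, stop it if it would exceed its limits and output any $L$ participants. It succeeds on the random instance with probability at least $\frac23\cdot\frac{19}{20}>\frac12$. By fixing its random choices, we obtain a deterministic scheme with success probability above $1/2$. We show that this is impossible.

**Passing probabilities.** Call a tuple *covered at time $j$* if all its entries lie in one passing team from the first $j$ rounds. Nothing is covered at time $0$. For $S\subseteq[N]$, define
$$u_j(S)=N^{-\sigma_j}\,\bigl|\{x\in S^{\sigma_j}:x\text{ is not covered at time }j\}\bigr| .$$
We claim that, for any $S$ determined by the grades of the first $j$ rounds,
$$\mathbb P(S\text{ is compatible}\mid\text{these grades})\le e^{-ku_j(S)}.\tag{2}$$

The passing grades say exactly that all covered tuples are absent. Conditioned on this, the uncovered tuples keep their product law. Under that law, the event that every failing team contains a present tuple is increasing. The event that all uncovered tuples of $S^{\sigma_j}$ are absent is decreasing, has probability $e^{-ku_j(S)}$, and is necessary for $S$ to be compatible. Harris's inequality gives (2).

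**Fresh tuples.** A *sub-tuple* is the restriction of a tuple to some of its coordinates. For $j\ge1$, call $x\in[N]^{\sigma_j}$ *$j$-fresh* if it is covered at time $j$, but none of its sub-tuples of length $\sigma_{j-1}$ is covered at time $j-1$. Let $F_j$ be the fraction of $[N]^{\sigma_j}$ that is $j$-fresh.

A $j$-fresh tuple is not covered at time $j-1$, since otherwise its sub-tuples would be. It therefore lies in a passing team $S$ of round $j$. Project the $j$-fresh tuples in $S^{\sigma_j}$ onto any $\sigma_{j-1}$ coordinates. The image has at most $u_{j-1}(S)N^{\sigma_{j-1}}$ elements. By Shearer's inequality, $S$ contributes at most $u_{j-1}(S)^{\rho_j}$ to $F_j$.

By (2), the expected contribution of any one team of round $j$, given the earlier grades, is at most
$$\max_{u\ge0}\ e^{-ku}u^{\rho_j}=\left(\frac{\rho_j}{ek}\right)^{\rho_j}.$$
If round $j$ has $n_j$ tasks, a number determined by the earlier grades, then
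$$\mathbb E F_j\le \mathbb E[n_j]\left(\frac{\rho_j}{ek}\right)^{\rho_j}.\tag{3}$$

**The output.** Let $A$ be the output, so $|A|=\alpha N$. Let $\Gamma$ be the fraction of $A^{\sigma_t}$ that is covered at time $t$.

A tuple of length $\sigma_j$ that is covered at time $j$ is either $j$-fresh or has a sub-tuple of length $\sigma_{j-1}$ covered at time $j-1$. Nothing is covered at time $0$. Descending from $j=t$, we see that each covered tuple of $A^{\sigma_t}$ has a $j$-fresh sub-tuple for some $j\ge1$.

That sub-tuple occupies one of $W_j$ sets of coordinates. For a uniform element of $A^{\sigma_t}$, the sub-tuple on a given set of $\sigma_j$ coordinates is uniform on $A^{\sigma_j}$. It is therefore $j$-fresh with probability at most $F_j\alpha^{-\sigma_j}$. So, however $A$ was chosen,
$$\Gamma\le\sum_{j=1}^tW_j\,\alpha^{-\sigma_j}F_j .$$
With (3), this gives $\mathbb E\Gamma\le\sum_j\mathbb E[n_j]/B\le1/20$, and so $\mathbb P(\Gamma>1/2)\le1/10$.

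The value of $\Gamma$ is determined by the grades. If $\Gamma\le1/2$, then $u_t(A)\ge\alpha^{\sigma_t}/2$. By (2), $A$ is then compatible with conditional probability at most $e^{-1}$. The success probability is thus at most $1/10+e^{-1}<1/2$, a contradiction.

**Divisible sizes.** If each size divides the next, split a tuple of length $\sigma_j$ into $\rho_j$ consecutive blocks of length $\sigma_{j-1}$. Use only these blocks as sub-tuples in the definition of freshness. The bound $u_{j-1}(S)^{\rho_j}$ then follows by multiplying over the blocks. The descent reaches only the $\sigma_t/\sigma_j$ aligned blocks of length $\sigma_j$, so the argument holds with $W_j=\sigma_t/\sigma_j$. □

### A reduction for large crowds

For the upper bounds in Theorems 3 and 4 and Proposition 6, we may assume $N\le2K^3$, so that $\log N=O(\log K)$.

If $N$ is larger, put $h=\lfloor N/K^3\rfloor$. Form $N'=\lfloor N/h\rfloor\in[K^3,2K^3]$ disjoint blocks of $h$ people, and ignore the remainder. Treat each block as one participant. Each conflict that avoids the remainder becomes a conflict among blocks, of no greater size. It suffices to find $L'=\lceil L/h\rceil$ compatible blocks, and $\alpha\le L'/N'\le\alpha+2K^{-3}$. Since $\alpha\ge1/K$ in these statements, the change affects only constants and $o(1)$ terms.

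### Proof of Theorem 3

Throughout, $\lambda$ tends to a constant strictly between $\lim\alpha$ and $1$. The condition on $(\lambda-\alpha)N$ in Theorem 1 then holds because $N/K\to\infty$. When applying Theorem 2 we use
$$\alpha^{\sigma_j}/W_j\ge(\alpha/2)^{\sigma_t}.$$

**Part (a), upper bound.** Write $b=R^{1/t}$ and fix $\delta\in(0,1)$. Put $c=(1+\delta)b$ and $S=\lceil(1+\delta)R\rceil$. Choose $\lambda$ close enough to $\alpha$ that $K\lambda^S\le K^{-\delta/2}$. Define
$$s_j=\min\{S-1,\ \lfloor c(s_{j-1}+1)\rfloor\},$$
and stop on reaching $S-1$.

The sizes increase strictly, and $s_j+1\ge\min\{S,c^j\}$. Since $c^t\ge(1+\delta)R$, we stop within $\min\{t,S\}$ rounds. Every round has $s_j/a_j\le c$. Theorem 1 bounds the number of tasks by
$$7S^2\log N\,(80S^2K)^c=K^{(1+o(1))c},$$
uniformly in $t$. Now let $\delta\to0$.

**Part (a), lower bound.** By passing to subsequences, it suffices to treat sequences $t=t(K)$ along which $b$ converges in $[1,\infty]$.

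- *Case $b\to\infty$.* Fix $\delta\in(0,1)$, and take $\rho=\lfloor(1-\delta)b\rfloor$ and $\sigma_j=\rho^j$. Then $\sigma_t\le(1-\delta)R$, and both $d$ and $\rho$ are $O(\log K)$. Hence $k\alpha^{\sigma_t}\ge K^{\delta-o(1)}\ge2$ and $ek/\rho=K^{1-o(1)}$. Also $(\alpha/2)^{\sigma_t}\ge K^{-O(1)}$. Theorem 2 gives $M_t\ge K^{(1-\delta-o(1))b}$. Let $\delta\to0$.
- *Case $b\to b_0\in(1,\infty)$.* Here $t\to\infty$. Fix $c\in(1,b_0)$ and take $\sigma_j=\lceil c\sigma_{j-1}\rceil$. Then $c\le\rho_j\le c+1$ and $\sigma_t\le c^{t+1}/(c-1)=o(R)$. So $(\alpha/2)^{\sigma_t}=K^{-o(1)}$ and $k=K^{1-o(1)}$. Theorem 2 gives $M_t\ge K^{c-o(1)}$. Let $c\to b_0$.
- *Case $b\to1$.* Take every $\sigma_j=1$. Then $d=1$, and Theorem 2 gives $M_t=\Omega(K)$.

The statement about a budget of $K^c$ follows by solving $R^{1/t}=c(1+o(1))$ for $t$.

**Part (b), upper bound.** Put $\eta=\log(1/\lambda)/\log K$. As long as $K\lambda^{a_j}>1/20$, run round $j$ with
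$$s_j=a_j+\lfloor\eta a_j^2/2\rfloor .$$
For $K\ge20$, every such round has $\eta a_j\le2$, and hence $s_j/a_j\le1+\eta a_j/2\le2$. Also $j\le a_j$ and $K^{\eta a_j/2}=\lambda^{-a_j/2}$. Therefore
$$(2K_j)^{s_j/a_j}\le(80a_j^2)^2\,\lambda^{a_j}K^{1+\eta a_j/2}=(80a_j^2)^2\,K\lambda^{a_j/2}.$$
By Theorem 1, the number of tasks is $O(K\log K)\sum_{a\ge1}a^5\lambda^{a/2}=O(K\log K)$.

To count rounds, note that $a_{j+1}-a_j\ge\max\{1,\eta a_j^2/2\}$. So $a_j$ reaches $\eta^{-1/2}$ within $\lceil\eta^{-1/2}\rceil$ rounds. After that, it spends at most $1+2/(\eta x)$ rounds in any interval $[x,2x)$. Summing over $x=2^i\eta^{-1/2}\le2/\eta$ gives $O(\eta^{-1/2})=O(\sqrt{\log K})$ rounds in all.

**Part (b), lower bound.** Take
$$t=\left\lfloor\sqrt{\frac{\log K}{2\log(2/\alpha)}}\right\rfloor,\qquad\sigma_j=j+1 .$$
Then $k=K/(20(t+1))$, and $k\alpha^{t+1}\ge2$ for large $K$. Since $\rho_j=1+1/j<e$, we have $(ek/\rho_j)^{\rho_j}\ge k^{1+1/t}$. Moreover,
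$$k^{1/t}\ge K^{1/t}/40\ge(2/\alpha)^{2t}/40 .$$
Theorem 2 gives
$$M_t\ge\tfrac1{20}(\alpha/2)^{t+1}k^{1+1/t}=\Omega\!\left(K(2/\alpha)^t/t\right)=Ke^{\Omega(\sqrt{\log K})}.$$
The same bound holds for fewer rounds, since $M_t$ is nonincreasing in $t$. □

### Proof of Theorem 4

For the lower bound, apply Theorem 2 to a sequence attaining $\Phi$. The quantities $d$, $\rho_j$ and $W_j$ are bounded in terms of $r$, and $k\alpha^{\sigma_t}\ge2$ when $C\ge40r$. So $M_t=\Omega(\Phi)$.

For the upper bound, the constant sequence shows that $\Phi\ge K\alpha\ge g(a,a)$ for every $a$. As long as $a_j\le r$, we may therefore let $s_j$ be the largest $s\in\{a_j,\dots,r\}$ with $g(a_j,s)\le\Phi$.

These sizes reach $r$ within $t$ rounds. Otherwise the integers $\sigma_j=s_j+1\le r$, for $0\le j\le t$, would satisfy $g(\sigma_{j-1},\sigma_j)>\Phi$ for every $j\ge1$. This contradicts the definition of $\Phi$.

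Take $\lambda N=L+\lceil\varepsilon L/2\rceil$. For large $C$ we have $\lambda\le(1+\varepsilon)\alpha\le1-\varepsilon^2$, and $N\ge CK$ gives the condition on $(\lambda-\alpha)N$. Since $K_j=O(K\alpha^{a_j})$, Theorem 1 uses $O(\Phi\log K)$ tasks.

For polynomial time, list $\mathcal U$ and dismiss the union of a maximal family of disjoint members of $\mathcal U$. This set meets every member of $\mathcal U$ and is at most $r$ times larger than the smallest such set. Increasing $C$ by a factor $r$ absorbs the extra dismissals. □

### Proof of Theorem 5

**Lower bound.** Let $\rho=\lceil(c+2)/\theta\rceil$ and $\sigma_j=\rho^j$. Let $t$ be the largest integer with $\rho^t\le N/(N-L)$. Then $t=\Theta(\log N)$ and $\alpha^{\sigma_t}\ge1/4$ for large $N$. The divisible form of Theorem 2 has $W_j\le N$, and gives $M_t\ge N^{\theta\rho-1-o(1)}>N^c$.

**Upper bound.** Take $\lambda N=N-\lfloor(N-L)/2\rfloor$ and $s_j=2^j$ for $j\ge1$. Stop at the first $t$ with $K\lambda^{s_t+1}\le1/20$. Then $s_t=O(N^{1-\beta}\log N)$ and $t=O(\log N)$. Run Algorithm 1 with two changes.

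- Use $p_j=(2K)^{-2/a_j}$, with $m_j$ defined from $p_j$ as before. Since $s_j/a_j\le2$, the total number of tasks is $O(s_tK^4\log N)\le N^6$.
- Find weights $w(v)\ge0$ of least total that give each member of $\mathcal U$ weight at least $1$. Dismiss each $v\in P$ independently with probability $\min\{1,w(v)\log(20K)\}$.

Suppose all conflicts inside $P$ have size at least $a_j$ at the start of round $j$. Call $T\subseteq P$ *light* if it contains at most half of each of them. Given that a random team contains a light set $T$, it fails with probability at most $Kp_j^{a_j/2}=1/2$. As in (1), with probability at least $1-N^{-2}$, no light set belongs to $\mathcal U$.

In that case, consider the weights $w^*(v)=\sum_{E\ni v}2/|E|$, summed over the conflicts $E$ inside $P$. They give every member of $\mathcal U$ weight at least $1$. Hence $\sum_vw(v)\le2K$, and the round dismisses at most $2K\log(20K)$ people in expectation.

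Each conflict inside $P$ of size in $[a_j,s_j]$ belongs to $\mathcal U$, so it survives the round with probability at most $1/(20K)$. Each conflict has its size in at most one of these ranges.

Call a round *bad* if $\mathcal U$ contains a light set or a conflict in the round's size range survives. The probability that there is a first bad round is at most $1/20+t/N^2$. The expected number of dismissals before any bad round is at most $2Kt\log(20K)=o(N^\beta)$. Finally, the initial pool contains a conflict larger than $s_t$ with probability at most $1/20$. By Markov's inequality, the scheme succeeds with probability at least $9/10-o(1)$. □

### Proof of Proposition 6

Choose the initial pool as in the proof of Theorem 3. Run one round for each $a=1,2,4,\dots$ with $K\lambda^a>1/20$. Then $a=O(\log K)$, and there are $O(\log\log K)$ rounds. We maintain that all conflicts inside the pool have size at least $a$ when the round for $a$ begins.

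In that round, form teams $S$ by including each member of the pool independently with probability $p=(2K)^{-1/a}$. Let $Y$ indicate that $S$ fails, so $\mathbb EY\le Kp^a=1/2$. Define
$$I(v)=\mathbb P\bigl(S\cup\{v\}\text{ fails and }S\setminus\{v\}\text{ passes}\bigr)=\frac{\mathbb E\bigl[Y(\mathbf 1\{v\in S\}-p)\bigr]}{p(1-p)},\qquad\tau=\frac{p^{2a}}{4a}=\frac1{16aK^2}.$$

Let $E$ be a conflict inside the pool with $|E|\le2a$. Condition on its members being in $S$, one at a time. The failure probability rises from at most $1/2$ to $1$, so some member $v$ raises it by at least $1/(4a)$. That rise is at most $p^{-2a}I(v)$, and so $I(v)\ge\tau$.

On the other hand, suppose $v$ belongs to no conflict inside the pool of size at most $5a$. Then $I(v)\le Kp^{5a}<\tau/4$ for large $K$.

We have $1/(p(1-p))=O(K)$ and $N\le2K^3$. By Hoeffding's inequality, $K^{O(1)}$ tasks estimate every $I(v)$ within $\tau/4$, except with probability $1/K$. Dismiss everyone whose estimate exceeds $\tau/2$. This destroys all conflicts of size at most $2a$ and dismisses at most $5aK$ people.

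Over all rounds, $O(K\log K)=o(N)$ people are dismissed, so at least $L$ remain. Any remaining conflict has size at least the first value of $a$ with $K\lambda^a\le1/20$. The initial pool contains such a conflict with probability at most $1/20$. The scheme therefore succeeds with probability at least $19/20-o(1)$. □
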